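# Sharp Limits of Dynamic Personalized Screening under Linear Delay Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized screening is reported to save many screens without delaying detection. We determine how large the saving can be when delay costs are linear, screens are undiscounted and no diagnosis is false. We prove a lower bound on the cost of every policy. It allows non-Markov disease, tests that depend on tumor age, and self-examination. It requires positive hazards of bounded logarithmic variation, and limits on how informative the tests and self-examinations are.

When the hazards are known, the test is stationary and self-detection is conclusive with a constant rate, an explicit policy matches the bound. The gap is a logarithmic number of screens plus a constant number of time slots per case. Without self-detection, and in the limit of many screens and fine time slots, the product of screens and delay is governed by one constant of the test, which we give in closed form. In that limit, adapting to past results saves at most a fraction $2(1-q)/(2-q)$ of the screens of a test with sensitivity $q$. This ceiling is sharp.

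## 1 Introduction

Ahuja, Zame and van der Schaar [1] formulate screening as a trade-off between the number of screens and the delay in detection. Their algorithm, DPSCREEN, adapts to a patient's features and history. In a breast cancer model it uses 28–45% fewer screens than annual screening at the same delay, and 57–68% fewer when patients examine themselves. Its guarantee is relative to an optimum whose value is not known. It therefore does not say how much more could be saved, or how much of the saving is due to the history.

These questions are difficult for three reasons. (1) A result short of a diagnosis can raise the perceived risk as well as lower it, so a screen does not restart the problem. (2) Hazards change with age, and test results may depend on the whole disease trajectory. (3) Self-examination reveals some cases between screens.

We address them through the ladder variables of the test's likelihood ratio. Theorem 1 bounds the cost of every policy from below, under Assumptions A1–A3 of Section 2. Theorem 2 gives a matching policy in the *exact model*, in which hazards are known, the test is stationary and self-detection is conclusive with a constant rate.

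The answer is simplest in the exact model without self-detection. Let $\lambda_t$ be the hazard, $\theta$ the onset time and $T$ the horizon. With many screens and fine time slots, the best achievable trade-off is

$$
(\text{expected screens})\times(\text{expected delay})\sim\kappa\,\Big(E\sum_{t\le\theta\wedge T}\sqrt{\lambda_t}\Big)^2,
$$

where

$$
\kappa=\frac12\exp\sum_{n\ge1}\frac{1-E(1-\Lambda_n)_+^2}{n}. \tag{1}
$$

Here $\Lambda_n$ is the likelihood ratio of $n$ results from a healthy patient. The square-root law is classical for fixed schedules [2][3]. To our knowledge, the sharp constant over all adaptive policies is new, as is its extension to self-detection.

## 2 Model and Problem Formulation

**Disease Model** Time is discrete, $t=0,\dots,T$. A patient has a random, possibly hidden *profile* $\xi$ from a finite set. Given $\xi$, the onset time $\theta\in\{1,\dots,T,\infty\}$ has hazards $\lambda_t$. Write

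$$S_t=\prod_{s\le t}(1-\lambda_s),\qquad f_t=\lambda_tS_{t-1},\qquad F=\Pr(\theta\le T).$$

This form includes the trajectory models of [1]. Let $\xi$ consist of the features and a trajectory generated by conditioning each transition on avoiding the disease state. The patient follows that trajectory until $\theta$.

**Tests** Observations take finitely many values and are independent given $(\xi,\theta)$. An observation that is impossible in health counts as a diagnosis and ends screening. A test at time $t$ has law $P_{t,\xi}$ if $t<\theta$, and law $Q_{t,\xi,\theta}$ otherwise. Its likelihood ratio for onset at $s\le t$ is

$$L_{t,\xi,s}=Q_{t,\xi,s}(Z)/P_{t,\xi}(Z),\qquad Z\sim P_{t,\xi}.$$

We fix a *benchmark test* with likelihood ratio $L$. Its *sensitivity*, the probability that it diagnoses a diseased patient, is $q=1-EL$. We assume $q>0$.

**External Information** A free signal arrives before the tests at time $t$. It has a healthy law, which may depend on $(t,\xi)$, if $t\le\theta$. Otherwise its law may also depend on $\theta$.

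**Assumptions** There are constants $V\ge0$ and $\beta\in[0,1)$ such that, for every profile:

- **A1.** All hazards lie in $(0,1)$, and $\sum_{t<T}v_t\le V$, where $v_t=|\log(\lambda_{t+1}/\lambda_t)|+|\log(f_{t+1}/f_t)|$.
- **A2.** $Eh(L_{t,\xi,s})\ge Eh(L)$ for all $s\le t$ and every nondecreasing concave $h$.
- **A3.** Every value of the external signal is at least $1-\beta$ times as likely in disease as in health.

For monotone hazards, A1 holds with $V=2\log(\lambda_{\max}/\lambda_{\min})+\log(1/S_T)$.

A2 says that no test is better than the benchmark. For example, a tumor may be visible only with an age-dependent probability $\alpha$. The resulting ratio $1-\alpha+\alpha L$ satisfies A2 by concavity.

A3 covers a binary self-examination with false alarms and age-dependent sensitivity. The case $\beta=0$ means that the signal says nothing about onset beyond $\xi$.

**Exact Model** The exact model is the following special case. The clinician knows $\xi$, and every test is the benchmark. In each slot after onset, the signal diagnoses the patient with probability $\beta$. It reveals nothing else.

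**Screening Policies** A policy chooses test times using all past observations, and may randomize. Our lower bound also lets it know $\xi$ and repeat tests within a slot. Visits forced by symptoms only restrict this class. A *calendar* fixes its test times in advance, possibly using $\xi$, and stops at diagnosis.

**Costs** Let $N$ be the expected number of tests and $\Delta$ the expected delay. The delay is the time from onset to diagnosis or to $T$, whichever comes first. It is zero if there is no onset. We minimize $cN+\Delta$ for a price $c>0$. This is the objective of [1] with linear delay, no discounting and $c=(1-w)/w$.

## 3 Proposed Approach

**Ladder Variables** Let $\Lambda_n$ be the product of $n$ independent copies of $L$, with $\Lambda_0=1$. Define

$$\nu=\min\{n:\Lambda_n<1\},\qquad U=\Lambda_\nu,\qquad m=E\nu,\qquad u_j=EU^j.$$

Suppose we retest a healthy patient until her odds of disease fall below their starting value. This takes $m$ tests on average and multiplies the odds by $U$. Set

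$$\rho=\frac{1-u_1}{m},\qquad \kappa=\frac{m(1-u_2)}{2(1-u_1)^2}.$$

The first lemma collects consequences of classical random walk theory. All proofs are in the Appendix.

**Lemma 1** The mean $m$ is finite, $\kappa$ satisfies (1), and

$$\rho=\exp\Big(-\sum_{n\ge1}\frac{E\min(1,\Lambda_n)}{n}\Big)\ge q.$$

Equality holds if and only if $L\le1$ almost surely. Moreover, there is a measure $\mu_+$ on $[1,\infty)$, of mass $1-1/m$, with the following property. If $h$ is continuous and $\phi(y)=h(y)-Eh(yU)$, then

$$h(y)-Eh(yL)=\phi(y)-\int\phi(ys)\,\mu_+(ds). \tag{2}$$

**Cost per Case** With the convention $1/0=\infty$, define for $0\le b<1/\beta$

$$\tau(b)=E\int_{bU}^b\frac{dy}{1-\beta y},\qquad a(b)=E\int_{bU}^b\frac{y\,dy}{1-\beta y},$$

and for $k>0$

$$\gamma(k)=\inf_{0<b<1/\beta}\frac{mk+a(b)}{\tau(b)}. \tag{3}$$

To interpret (3), let $y$ be the odds of disease divided by the hazard. Between screens, $y$ grows at a rate of about $1-\beta y$. Retesting at level $b$ brings it down to $bU$. Climbing back takes expected time $\tau(b)$ and accumulates delay $a(b)$.

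If $\beta^2k<\rho$, the infimum is attained (Appendix B), and we let $b(k)$ be a minimizer. Otherwise we put $b(k)=\beta k/\rho$.

The next lemma is the main step. It supplies a potential that no single test can reduce, in expectation, by more than the test's price.

**Lemma 2** For each $k>0$ there is a nondecreasing concave function $h_k$ on $[0,\infty)$, with $h_k(0)=0$, that has the following properties. Write $g=\gamma(k)$, $b=b(k)$ and $y^+=1+(1-\beta)y$.

- (a) $h_k(y)-Eh_k(yL)\le k$, with equality for $y\ge b$.
- (b) $g-\frac12\le y+h_k(y^+)-h_k(y)\le g+y\,1\{y\ge b\}$.
- (c) $h_k(y)\le (k/q)\big(2+\log(1+gy/k)\big)$.
- (d) If $k\le k'$, then $h_k\le h_{k'}\le(k'/k)h_k$.

### 3.1 A Lower Bound for Every Policy

Define

$$\Gamma=E\sum_{t=1}^Tf_t\,\gamma(c/\lambda_t),\qquad R=\frac{1+V}{q}\Big(2+V+\log(1+\Gamma/c)\Big).$$

**Theorem 1** Under A1–A3, every policy satisfies

$$cN+\Delta\ \ge\ \Gamma-F/2-cR.$$

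The two corrections amount to half a slot per case and $R$ screens.

### 3.2 Constructing a Matching Policy

The *threshold policy* performs one test at time $t<T$ if the posterior odds of undiagnosed disease are at least

$$\lambda_{t+1}\,b(c/\lambda_{t+1}),$$

and no test otherwise. For $\beta=0$ this threshold is $\sqrt{2mc\lambda_{t+1}/(1-u_2)}$.

**Theorem 2** In the exact model, under A1, the threshold policy satisfies

$$cN+\Delta\ \le\ \Gamma+F/q+cR.$$

Thus, for a fixed test and fixed $V$, the optimal cost in the exact model is $(1+o(1))\Gamma$ whenever $\Gamma/c\to\infty$ and $\Gamma/F\to\infty$. This holds uniformly in $\beta$.

The policy stores one number and samples no trajectories. Until diagnosis, the odds evolve deterministically between tests, so each visit can be booked at the previous one, as [1] requires.

### 3.3 The Value of Personalization

Let $G=E\sum_{t=1}^TS_{t-1}\sqrt{\lambda_t}$ and $\kappa_0=(2-q)/(2q)$.

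**Corollary 1** Suppose $\beta=0$.

(i) Under A1–A3, every policy satisfies

$$N\ge n-\frac{1+V}{q}\big(2+V+\log(1+2n)\big),\qquad\text{where } n=\frac{\kappa G^2}{\Delta+F/2}.$$

(ii) In the exact model under A1, fix the test and $V$, and let $d/F\to\infty$ and $G^2/d\to\infty$. The least $N$ subject to $\Delta\le d$ is $(1+o(1))\kappa G^2/d$. Among calendars it is $(1+o(1))\kappa_0G^2/d$.

(iii) In this limit, adapting to test results saves the fraction $1-\kappa/\kappa_0$ of the screens. Its supremum over tests of sensitivity $q$ is $2(1-q)/(2-q)$.

With self-detection, the history also affects who benefits from screening at all.

**Corollary 2** Consider the exact model with a fixed test and constant hazard $\lambda\le1/T$. Let $\beta\to0$ and $\beta T\to\infty$, with $r=c\beta^2/\lambda>0$ fixed. The ratio of the optimal cost to the cost of never screening converges. Its limit is below $1$ if and only if $r<\rho$. For calendars, the limit is below $1$ if and only if $r<q$.

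Suppose some non-diagnostic result raises the odds of disease, so that $\rho>q$. For hazards between $c\beta^2/\rho$ and $c\beta^2/q$, adaptive screening then gives a first-order gain, while no calendar does.

## 4 Illustrative Examples

Table 1 evaluates the formulas for three tests.

Table 1: Limiting saving over the best calendar, without self-detection.

| Test | Law of $L$ | $q$ | $\rho$ | $\kappa_0$ | $\kappa$ | Saving |
|---|---|---|---|---|---|---|
| Mammogram and biopsy | $1/6$ w.p. $0.9$, else $0$ | 0.85 | 0.85 | 0.676 | 0.675 | 0.26% |
| Rare strong warning | $15$ w.p. $0.01$, else $0$ | 0.85 | 0.99 | 0.676 | 0.505 | 25.3% |
| Graded marker | $4$ w.p. $0.1$, else $1/4$ | 0.375 | 0.60 | 2.167 | 1.042 | 51.9% |

**Tests that only reassure:** If $L\le1$, summing (1) gives $\kappa=(1-EL^2)/(2q^2)$. The saving is then $\operatorname{Var}(L)/(q(2-q))$. The first row has the three outcomes used in [1]. We take illustrative values of 0.85 for sensitivity and 0.9 for specificity, with a conclusive biopsy. The history is worth about a quarter of one percent.

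**Tests that can warn:** The second row has the same sensitivity and nearly reaches the ceiling of 26.1%. In the third row, $\log_4\Lambda_n$ is a simple random walk, so $U=1/4$ and $m=5/4$.

**Comment** These numbers do not contradict [1]. Its experiments include prevalent cancers and compare with annual screening over a finite horizon, where our error terms need not be small. The numbers do show that, in our limit, a test like the first cannot yield savings of 28–45% through its history alone.

## 5 Related Works

**Inspection and screening in operations research:** The square-root law is due to Keller [2] and Kirch and Klein [3]. Schedules with fallible tests are studied in [4]–[6], and the calendar constant $\kappa_0$ is classical. Personalized policies are computed numerically in [1] and [7]. We give an explicit bound over all adaptive policies and identify their advantage over calendars.

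**Quickest detection:** The closest exact result is by De Angelis, Garg and Zhou [8], who minimize inspections plus linear delay. They assume a constant hazard, a free Brownian signal and a binary test. For such a test $L$ is constant, so $\kappa=\kappa_0$ and the effect studied here is absent. Our results do not cover their Brownian signal.

Sampling intensively when the posterior reaches a threshold appears in Assaf's solution for Brownian observations [9]. Discrete observation control is studied in [10] and [11]. Cao [12] proves a worst-case delay bound with a term inversely proportional to the sampling rate, and leaves its attainability open. These four works allow false declarations, so their objectives differ from ours.

**Random walks:** Lemma 1 rests on the Wiener–Hopf factorization and the Spitzer–Baxter identity [13]. The series for $\rho$ has the form of Lorden's $L$-numbers [14]. Building value functions from ladder variables or running extrema is an established idea in optimal stopping and impulse control [15][16]. Lemma 2 adapts it to screening, with estimates that survive changing hazards and onset-dependent tests.

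## 6 Conclusion

We have bounded the cost of every screening policy under linear, undiscounted costs and A1–A3. We have matched the bound to first order in the exact model. Tests of equal sensitivity can differ greatly in the value of their history, and (1) measures that difference. We do not claim that the bound is attained with hidden profiles, age-dependent tests or false alarms from self-examination. We have not treated nonlinear delay costs.

## References

[1] K. Ahuja, W. R. Zame, M. van der Schaar. DPSCREEN: Dynamic personalized screening. *NIPS*, 2017.

[2] J. B. Keller. Optimum checking schedules for systems subject to random failure. *Management Science*, 1974.

[3] R. L. A. Kirch, M. Klein. Surveillance schedules for medical examinations. *Management Science*, 1974.

[4] T. L. Lincoln, G. H. Weiss. A statistical evaluation of recurrent medical examinations. *Operations Research*, 1964.

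[5] S. Özekici, S. R. Pliska. Optimal scheduling of inspections: A delayed Markov model with false positives and negatives. *Operations Research*, 1991.

[6] G. Parmigiani. Optimal scheduling of fallible inspections. *Operations Research*, 1996.

[7] T. Ayer, O. Alagoz, N. K. Stout. A POMDP approach to personalize mammography screening decisions. *Operations Research*, 2012.

[8] T. De Angelis, J. Garg, Q. Zhou. A quickest detection problem with false negatives. arXiv:2210.01844.

[9] D. Assaf. A dynamic sampling approach for detecting a change in distribution. *Annals of Statistics*, 1988.

[10] T. Banerjee, V. V. Veeravalli. Data-efficient quickest change detection with on-off observation control. arXiv:1105.1361.

[11] V. Krishnamurthy. When to look at a noisy Markov chain in sequential decision making if measurements are costly? arXiv:1208.3291.

[12] Y. Cao. The first-order value of free covariates in budgeted risk monitoring. arXiv:2611.00576.

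[13] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Chapters XII and XVIII. Wiley, 1971.

[14] G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. *Annals of Statistics*, 1977.

[15] A. A. Novikov, A. N. Shiryaev. On an effective solution of the optimal stopping problem for random walks. *Theory of Probability and Its Applications*, 2005.

[16] S. Christensen, T. Sohr. A solution technique for Lévy driven long term average impulse control problems. *Stochastic Processes and their Applications*, 2020.

## Appendix

### Appendix A

**Proof of Lemma 1.** Markov's inequality gives $\Pr(\nu>n)\le E\Lambda_n=(1-q)^n$, so $m<\infty$.

Let $*$ denote multiplicative convolution on $[0,\infty)$, with unit $\delta$, the point mass at $1$. Let $\mu$ and $\mu_-$ be the laws of $L$ and $U$. Let $\mu_+$ be the defective law of $\Lambda_n$ at the first $n\ge1$ with $\Lambda_n\ge1$. All three have bounded support. The measure

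$$\Omega=\sum_{n\ge0}\Pr(\Lambda_n\in\cdot\,,\ \nu>n)$$

has mass $m$ and finite first moment. Telescoping gives

$$\Omega*(\delta-\mu)=\delta-\mu_-. \tag{4}$$

Reversing the first $n$ factors preserves $\Lambda_n$ and turns the event $\{\nu>n\}$ into $\{\Lambda_n\ge\Lambda_j\text{ for all }j<n\}$. Summing over these record times gives $\Omega=\sum_{j\ge0}\mu_+^{*j}$. Hence $\mu_+$ has mass $1-1/m$, and (4) yields

$$\delta-\mu=(\delta-\mu_+)*(\delta-\mu_-).$$

Integrating $s\mapsto h(ys)$ proves (2).

Taking first moments in (4) gives $1-u_1=q\,E\sum_{n<\nu}\Lambda_n\ge qm$. Equality holds exactly when $L\le1$ almost surely.

The Spitzer–Baxter identity [13, XVIII.3], applied to $\log\Lambda_n$, states that for $0<s<1$ and $j\ge0$,

$$1-E[s^\nu U^j]=\exp\Big(-\sum_{n\ge1}\frac{s^n}{n}E[\Lambda_n^j;\Lambda_n<1]\Big).$$

If $L$ can vanish, replace the value $0$ by $\varepsilon$ and let $\varepsilon\to0$, reading $0^0=1$. For $j=1,2$, let $s\to1$. For $j=0$, first divide by $1-s$. We obtain

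$$1-u_j=\exp\Big(-\sum_n\frac{E[\Lambda_n^j;\Lambda_n<1]}{n}\Big),\qquad m=\exp\sum_n\frac{\Pr(\Lambda_n\ge1)}{n}.$$

Substituting these into the definitions of $\rho$ and $\kappa$ gives the two series. ∎

### Appendix B

**Proof of Lemma 2.** Expanding the integrands gives

$$a(y)=\sum_{j\ge2}\beta^{j-2}(1-u_j)\frac{y^j}{j},\qquad \tau(y)=(1-u_1)y+\beta a(y).$$

Both functions are convex, vanish at $0$ and diverge as $y\uparrow1/\beta$. The ratio in (3) tends to $\infty$ as $b\downarrow0$, and to $1/\beta$ as $b\uparrow1/\beta$. For $\beta>0$,

$$\frac{mk+a(b)}{\tau(b)}-\frac1\beta=\frac{m(\beta k-\rho b)}{\beta\tau(b)}. \tag{5}$$

In particular $g\le1/\beta$, so the function

$$\Phi_g(y)=g\tau(y)-a(y)=g(1-u_1)y-(1-\beta g)a(y)$$

is concave on $[0,1/\beta)$. It equals $\psi(y)-E\psi(yU)$, where

$$\psi(y)=\int_0^y\frac{g-s}{1-\beta s}\,ds.$$

There are two cases.

*Case 1: $\beta^2k<\rho$.* By (5), or directly if $\beta=0$, the infimum is attained and $0<g<1/\beta$. We have $\Phi_g\le mk$, with equality at $b$.

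*Case 2: $\beta^2k\ge\rho$.* By (5), $g=1/\beta$. Both $\psi(y)=y/\beta$ and $\Phi_g$ are linear, and we extend them to $[0,\infty)$. Here $b\ge1/\beta$, and again $\Phi_g(b)=mk$.

In both cases put $\phi_k(y)=\Phi_g(y\wedge b)$. This function is concave, nondecreasing, bounded by $mk$ and $g(1-u_1)$-Lipschitz. Let $\Pi_j$ be a product of $j$ independent copies of $U$, and define

$$h_k(y)=\sum_{j\ge0}E\phi_k(y\Pi_j).$$

Since $E\Pi_j=u_1^j$, the function $h_k$ is finite, concave, nondecreasing and $g$-Lipschitz. It satisfies $h_k(y)-Eh_k(yU)=\phi_k(y)$.

The same series with $\Phi_g$ in place of $\phi_k$ telescopes to $\psi$. Hence $h_k=\psi$ on $[0,b]$. Also, $\phi_k-\Phi_g$ is nondecreasing on $[0,1/\beta)$, and therefore so is $h_k-\psi$. This gives

$$(1-\beta y)h_k'(y)\ge g-y\quad\text{for almost every }y<1/\beta. \tag{6}$$

*(a)* By (2) and the monotonicity of $\phi_k$,

$$h_k(y)-Eh_k(yL)\le\phi_k(y)/m\le k.$$

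Both inequalities are equalities for $y\ge b$, because $\phi_k=mk$ on $[b,\infty)$.

*(b)* If $y<1/\beta$, then $y^+-y=1-\beta y\in(0,1]$ and $y^+<1/\beta$. For almost every $s\in[y,y^+]$, (6) and $h_k'\ge0$ give $(1-\beta y)h_k'(s)\ge g-s$. Averaging over this interval yields

$$h_k(y^+)-h_k(y)\ge g-y-\tfrac12.$$

If $y\ge1/\beta$, the Lipschitz bound gives $h_k(y^+)-h_k(y)\ge-g(\beta y-1)\ge g-y$.

For the upper bound, if $y<b$, concavity gives $h_k(y^+)-h_k(y)\le\psi'(y)(1-\beta y)=g-y$. If $y\ge b$, use $y^+\le y+1$ and the Lipschitz bound.

*(c)* The $j$th term of the series is at most $\min\{mk,\ g(1-u_1)yu_1^j\}$. Split the sum at

$$J=\lceil\log(1+gy/k)/(1-u_1)\rceil.$$

The first $J$ terms contribute at most $mkJ$. The rest contribute at most $gyu_1^J\le k$. Now use $1\le m\le m/(1-u_1)=1/\rho\le1/q$.

*(d)* It suffices to compare $\phi_k$ with $\phi_{k'}$. Let $g'=\gamma(k')\ge g$. In both cases,

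$$\phi_k(y)=\max_{z\le y}\min\{\Phi_g(z),mk\},$$

where $z$ ranges over the domain of $\Phi_g$. Since $\Phi_g\le\Phi_{g'}$, we get $\phi_k\le\phi_{k'}$.

The inequality $\phi_{k'}(y)\le(k'/k)\phi_k(y)$ is immediate for $y\ge b$. If $y<b$ and $k$ is in Case 2, then $\phi_{k'}(y)=\phi_k(y)$. In Case 1, consider

$$\frac{\Phi_{g'}(z)}{\Phi_g(z)}=1+(g'-g)\frac{\tau(z)}{\Phi_g(z)},\qquad 0<z\le b.$$

This ratio is nondecreasing, because $\tau(z)/z$ is nondecreasing and $\Phi_g(z)/z$ is positive and nonincreasing. At $z=b$ it is at most $k'/k$, because (3) gives $\Phi_{g'}(b)\le mk'$. Maximizing over $z\le y$ finishes the proof. ∎

### Appendix C

**Proof of Theorem 1.** Since $R$ is concave in $\Gamma$, it suffices to prove the bound for a fixed profile and a fixed value of the policy's randomization. We may assume that $N<\infty$. We may also omit tests at time $T$, which cannot reduce the delay.

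*Change of measure.* Let $E_\infty$ denote expectation when all observations follow their healthy laws. At any point during time $t$, give each onset time $s\le t$ a weight $w_s$. This weight is $f_s$ times the likelihood ratio of all observations so far, for onset at $s$ against no onset.

Let $X_t$ and $W_t$ be the total weight just before and just after the tests at time $t$. Let $n_t$ be the number of those tests. The $E_\infty$-expectation of the total weight is the probability that the patient is diseased and undiagnosed. Therefore

$$E_\infty X_t\le F,\qquad \Delta=\sum_{t=0}^{T-1}E_\infty W_t,\qquad N_0=\sum_{t=0}^{T-1}S_tE_\infty n_t,$$

where $N_0\le N$ is the expected number of tests before onset. We have $X_0=0$, and A3 gives

$$X_t\ge(1-\beta)W_{t-1}+f_t. \tag{7}$$

For $1\le t\le T$, put $k_t=c/\lambda_t$, $g_t=\gamma(k_t)$ and

$$H_t(x)=f_t\,h_{k_t}(x/f_t).$$

Note that $f_tk_t=cS_{t-1}$.

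*Tests.* A test at time $t-1$ changes the total weight from $x=\sum_sw_s$ to $\sum_sw_sL_{t-1,\xi,s}$. For $x>0$, concavity, A2 and Lemma 2(a) give, conditionally on the past,

$$
E_\infty H_t\Big(\sum_sw_sL_{t-1,\xi,s}\Big)\ge\sum_s\frac{w_s}{x}E H_t(xL_{t-1,\xi,s})\ge EH_t(xL)\ge H_t(x)-cS_{t-1}.
$$

The resulting inequality is trivial for $x=0$.

During repeated tests the total weight is a nonnegative supermartingale. By Lemma 2(c), $H_t$ grows at most logarithmically, so its values along this process are uniformly integrable. Optional stopping gives

$$cS_{t-1}E_\infty n_{t-1}\ge E_\infty\big[H_t(X_{t-1})-H_t(W_{t-1})\big]. \tag{8}$$

*Waiting.* By (7), monotonicity and Lemma 2(b),

$$W_{t-1}+H_t(X_t)-H_t(W_{t-1})\ge f_t\big(g_t-\tfrac12\big). \tag{9}$$

Summing (8) and the expectation of (9) over $t$ gives

$$cN_0+\Delta\ge\Gamma-F/2-\Xi,$$

where

$$\Xi=E_\infty H_T(X_T)+\sum_{t=1}^{T-1}E_\infty\big[H_t(X_t)-H_{t+1}(X_t)\big].$$

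*Bounding $\Xi$.* By (3), $\gamma(k)\le\gamma(k')\le(k'/k)\gamma(k)$ for $k\le k'$. So A1 gives $g_t\le e^Vg_s$ for all $s,t$, and hence $g_tF\le e^V\Gamma$.

The function $S\mapsto S\log(1+z/S)$ is nondecreasing for $z\ge0$. Jensen's inequality and Lemma 2(c) therefore give, for all $s,t$,

$$E_\infty H_t(X_s)\le H_t(F)\le cB,\qquad B=\frac{2+V+\log(1+\Gamma/c)}{q}.$$

If $f\le f'$, concavity and monotonicity give

$$fh_k(x/f)\le f'h_k(x/f')\le(f'/f)\,fh_k(x/f).$$

Together with Lemma 2(d), this shows that $e^{-v_t}H_t\le H_{t+1}\le e^{v_t}H_t$. Consequently $-v_tH_{t+1}\le H_t-H_{t+1}\le v_tH_t$, and

$$-VcB\le\Xi\le(1+V)cB=cR. \tag{10}$$

This proves the theorem. ∎

### Appendix D

**Proof of Theorem 2.** Fix the profile and keep the notation of Appendix C. In the exact model, (7) is an equality and each test multiplies the total weight by a copy of $L$. The posterior odds are $X_t/S_t$. The policy therefore tests at time $t-1$ exactly when $X_{t-1}\ge f_tb(k_t)$. By Lemma 2(a), (8) is an equality.

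If no test is done, then $W_{t-1}<f_tb(k_t)$. The upper bound in Lemma 2(b) thus gives

$$W_{t-1}+H_t(X_t)-H_t(W_{t-1})\le f_tg_t+n_{t-1}W_{t-1}.$$

Let $N_1=N-N_0$ be the expected number of tests on a diseased patient. Each such test ends screening with probability $q$, so $N_1\le F/q$. Moreover,

$$\sum_tE_\infty[n_tW_t]\le\sum_tE_\infty[n_tX_t]=N_1.$$

Summing over $t$ and using (10), we obtain

$$cN_0+\Delta\le\Gamma+F/q+VcB.$$

Add $cN_1\le c/q\le cB$, and average over profiles using the concavity of $R$. ∎

### Appendix E

**Calendars.** In the exact model, the costs of a calendar depend on the test only through $q$. They are unchanged if all non-diagnostic outcomes are merged, which makes $L\equiv1-q$. For this merged test, the threshold policy is itself a calendar. Theorems 1 and 2 therefore describe the best calendar when we set $m=1$ and $U\equiv1-q$. This replaces $\kappa$ by $\kappa_0$ and $\rho$ by $q$.

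**Proof of Corollary 1.** For $\beta=0$ we have $\tau(b)=(1-u_1)b$ and $a(b)=(1-u_2)b^2/2$. Hence $\gamma(k)=2\sqrt{\kappa k}$ and $\Gamma=2G\sqrt{\kappa c}$.

(i) Choose $c$ so that $G\sqrt{\kappa c}=\Delta+F/2$. Then $\Delta+F/2=cn$ and $\Gamma=2cn$. Divide the bound of Theorem 1 by $c$.

(ii) The lower bound follows from (i). For the upper bound, fix $\eta\in(0,1)$ and put $d'=(1-\eta)d$, $n'=\kappa G^2/d'$ and $c=d'/n'$. For the threshold policy, Theorem 2 and then (i) give

$$\frac{N}{n'}+\frac{\Delta+F/2}{d'}\le2+o(1),\qquad \frac{N}{n'}\cdot\frac{\Delta+F/2}{d'}\ge1-o(1).$$

Both ratios must therefore tend to $1$. So $N\sim n'$, and eventually $\Delta\le d$. Let $\eta\to0$. The same argument applies to calendars.

(iii) Every term of the series in (1) is nonnegative, so $\kappa\ge1/2$. Hence $1-\kappa/\kappa_0\le2(1-q)/(2-q)$.

For $\ell\ge1$, let $L=\ell$ with probability $(1-q)/\ell$, and $L=0$ otherwise. This test has sensitivity $q$, and (1) gives $2\kappa=1/(1-(1-q)/\ell)$. Letting $\ell\to\infty$ approaches the bound. ∎

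**Proof of Corollary 2.** A1 holds with $V=1$, and $(1-1/e)\lambda T\le F\le\lambda T$. Substituting $b=z/\beta$ in (3) shows that $\omega=\beta\gamma(r/\beta^2)>0$ does not depend on $\beta$. By (5), $\omega<1$ exactly when $r<\rho$.

We have $\Gamma=F\omega/\beta$. Thus $\Gamma/F\to\infty$, and $\Gamma/c$ is of order $\beta T\to\infty$. By Theorems 1 and 2, the optimal cost is $(1+o(1))F\omega/\beta$.

Never screening costs

$$\sum_sf_s\frac{1-(1-\beta)^{T-s}}{\beta}=\frac F\beta-O\Big(\frac{\lambda}{\beta^2}\Big)=(1+o(1))\frac F\beta.$$

The ratio therefore tends to $\omega$. For calendars, replace $\rho$ by $q$. ∎
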